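# Critical Dimensions for Learning a Recursive Visual Grammar from One Picture

Claude

*Autonomous unpublished manuscript*

## Abstract

We make the hierarchical random-dot grammar of (Mjolsness, 1990) recursive, and ask whether its library of models can be learned from one picture. Each dot in the plane is replaced by $b$ dots, placed according to a randomly chosen model with Gaussian jitter, on a scale that shrinks by a factor $\rho$ at every level. The labels are then removed. Models are bounded and centred, $b$, $\rho$ and the jitter are known, and the picture is seen through a window at unlimited resolution. The answer depends on the similarity dimension $D=\log b/\log(1/\rho)$. For $b\ge3$ and $D\le 2+2/(b-2)$, every library can be recovered almost surely from any window that meets the picture. For larger $D$ there are two finite libraries, with no model in common, that have mutually absolutely continuous laws in any window the picture covers. Moreover, two libraries that have the same two-part law, and whose statistics first differ at order $k$, undergo this transition exactly at $D=2+2/(k-2)$.

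## 1 INTRODUCTION

We study when a recursive visual grammar can be learned from a single picture that it has produced. The random-dot grammars of (Mjolsness, 1990) choose a model from a library, place its parts, jitter them, and apply a relabelling rule that conceals where each dot came from. That paper leaves recursive tree grammars for later work, and suggests learning a grammar from many images. But a recursive grammar consults its library infinitely often in making one picture. If the labels were kept, this picture would hold infinitely many independent jittered samples of the library, and would determine it. Does it still do so after relabelling?

We consider bounded, centred models with $b$ parts, a known scale ratio $\rho$, and known Gaussian jitter. Put

$$D=\frac{\log b}{\log(1/\rho)},\qquad \lambda=b\rho^2,\qquad D_k=2+\frac{2}{k-2}\quad(D_2=\infty).\tag{1}$$

Then $D\le D_k$ is equivalent to $\lambda^{k-1}\le b$. When $D>2$ the instances overlap more heavily at each level, and the limit is a gray-level image. Learning survives this overlap for a while, and then fails in stages at the dimensions $\dots,\frac52,\frac83,3,4$.

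Specifically, every library can be learned from a window if and only if $D\le D_b$. Two libraries with the same two-part law, whose statistics first differ at order $k$, can be told apart with certainty if and only if $D\le D_k$. The positive results use only the limiting picture, at unlimited resolution. The negative results concern windows on which the gray level is positive. They hold even for a perceiver who sees the unlabelled dots of every level.

A rough count suggests these numbers. At level $n$ there are about $\rho^{-2n}$ cells the size of a model, each holding about $\lambda^n$ instances. Their superposition has standardized $k$th cumulants of order $\lambda^{-n(k-2)/2}$. Squaring and adding over cells gives $(b/\lambda^{k-1})^n$, which is summable exactly when $D>D_k$.

The proof has four parts: (1) Measure a polyspectrum (Brillinger, 1965) in one window. (2) Separate the contributions of different parse trees to it, using the uncertainty principle of (Hardy, 1933). (3) For the converse, hide the parts of each instance among exchangeable dots from its neighbours. This uses the "blanket" decomposition of (Balle et al., 2019). (4) Cancel the remaining evidence across cell boundaries.

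Section 2 gives the grammar and the inference problems. Section 3 proves the learning results and Section 4 their converse. In Section 5 we combine the two and give examples, and in Section 6 we discuss related work and the limits of the results.

## 2 A RECURSIVE RANDOM-DOT GRAMMAR

### 2.1 The Grammar

Fix $b\ge2$ and $0<\rho<1$. A *model* is a list $u=(u_1,\dots,u_b)$ of points of $\mathbb R^2$ with $\sum_i u_i=0$. A *library* $\Lambda$ is a probability distribution on models, with bounded support. The order of the parts is never seen, so we take $\Lambda$ to be invariant under their permutations. Dots are labelled by words $v$ in the alphabet $\{1,\dots,b\}$, and the unit of length is the standard deviation of the first jitter.

| Operation | Rule |
|---|---|
| start | $\Gamma^0$: root $\to\mathrm{dot}(\emptyset,\,x_\emptyset=0)$ |
| choose a model | $\Gamma^1$: $\mathrm{dot}(v,x_v)\to\mathrm{instance}(v,u^v,x_v)$, with $u^v$ drawn from $\Lambda$ |
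| place and jitter its parts | $\Gamma^2$: $\mathrm{instance}(v,u^v,x_v)\to\{\mathrm{dot}(vi,x_{vi})\}_{i\le b}$, with energy $E_2=\frac12\sum_i\lvert\rho^{-\lvert v\rvert}(x_{vi}-x_v)-u^v_i\rvert^2$ |
| remove labels | $\Gamma^3$: $\{\mathrm{dot}(v,x_v)\}_{\lvert v\rvert=n}\to\eta_n=\sum_{\lvert v\rvert=n}\delta_{x_v}$ |

Thus $x_{vi}=x_v+\rho^{|v|}(u^v_i+\xi_{vi})$, where the $\xi$'s are standard Gaussian vectors and all choices are independent. Let $\mathcal F_n$ be generated by the choices that produce levels $1,\dots,n$. We have

$$\Pr\big(|\xi_v|>n\text{ for some }|v|=n+1\big)\le b^{n+1}e^{-n^2/2}.\tag{2}$$

Hence, almost surely, the positions converge uniformly along all infinite words, and $\mu_n=b^{-n}\eta_n$ converges to a probability measure $\mu$. We call $\mu$ the *picture*.

Fourier transforms are $\hat\mu(\omega)=\int e^{\mathrm i\omega\cdot y}\mu(dy)$. Constants $c,C>0$ may depend on the grammars and on fixed test functions, but not on the level.

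### 2.2 Statistics of a Library

For $k\le b$ let

$$m_k(\omega_1,\dots,\omega_k)=\mathbb E\,e^{\mathrm i\sum_{i\le k}\omega_i\cdot u_i},\qquad H_k=\Big\{\omega\in(\mathbb R^2)^k:\sum_i\omega_i=0\Big\}.$$

The entire function $m_k$ encodes the *$k$-part law*, the distribution of $(u_1,\dots,u_k)$. Its restriction to $H_k$ encodes that law up to translation.

Two libraries $\Lambda,\Lambda'$ *agree at order $k$*, for $2\le k\le b$, if

$$m_k=m'_k\ \text{on }H_k\qquad\text{and}\qquad m_{k-1}=m'_{k-1}\ \text{everywhere}.$$

In words, figures of $k$ points have the same law up to translation, where one of the points is allowed to be the marked centre of the model. Agreement at order $k$ implies agreement at lower orders. Since models are centred, agreement at order $b$ implies $\Lambda=\Lambda'$.

### 2.3 Inference Problems

A *window* $W$ is an open disc. Two libraries are *distinguishable* if, for every window, some test based on $\mu|_W$ is almost surely correct on the event $\mu(W)>0$, under either library.

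When $D>2$, the picture has a continuous density $f$, and the event

$$\mathcal A=\{f>0\text{ on the closure of }W\}$$

has positive probability (Section 4.1). On this event we say that the picture *covers* $W$. Let $O=(\eta_n|_W)_{n\ge0}$. This observation determines $\mu|_W$, and hence whether $\mathcal A$ occurs.

Two libraries are *indistinguishable* if, for every window, their laws of $O$ conditioned on $\mathcal A$ are mutually absolutely continuous. A test may then do better than chance, but its two error probabilities cannot both be made arbitrarily small.

## 3 LEARNING WITHOUT MATCH VARIABLES

### 3.1 Genealogies

Choose $k$ independent uniform infinite words, or *rays*, and let $X_1,\dots,X_k$ be their limiting positions. Given the grammar's choices, these are independent samples from $\mu$.

Let $t_{ij}$ be the length of the common prefix of rays $i$ and $j$, and call $\tau=(t_{ij})$ their *genealogy*. Let $\pi_l$ be the partition of the rays by their first $l$ letters, and put $\omega_B=\sum_{i\in B}\omega_i$. Independence of the grammar's choices gives

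$$\mathbb E\big[e^{\mathrm i\sum\omega_i\cdot X_i}\mid\tau\big]=e^{-q_\tau(\omega)}M_\tau(\omega),\tag{3}$$

where

$$q_\tau(\omega)=\frac12\sum_{l\ge0}\rho^{2l}\sum_{B\in\pi_{l+1}}|\omega_B|^2,\qquad M_\tau(\omega)=\prod_{l\ge0}\prod_{B\in\pi_l}m_d(\rho^l\omega_{B_1},\dots,\rho^l\omega_{B_d}).$$

Here $B_1,\dots,B_d$ are the blocks of $\pi_{l+1}$ inside $B$. Each $M_\tau$ is the characteristic function of a random vector that is bounded uniformly in $\tau$. Summing the geometric series,

$$q_\tau(\omega)=-\frac1{1-\rho^2}\sum_{i<j}\rho^{2t_{ij}}\,\omega_i\cdot\omega_j\qquad\text{on }H_k.\tag{4}$$

Let $\mathcal T$ be the set of genealogies of positive probability with $\min t_{ij}=0$. Let $H_k^\circ$ be the part of $H_k$ where $\omega_B\ne0$ for every nonempty proper subset $B$. Define

$$A(\omega)=\sum_{\tau\in\mathcal T}\Pr(\tau)e^{-q_\tau(\omega)}M_\tau(\omega),\qquad G_k(\omega)=\sum_{t\in\mathbb Z}b^{-t(k-1)}A(\rho^t\omega).\tag{5}$$

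On compact subsets of $H_k^\circ$, the term $l=0$ gives $q_\tau\ge c$ for all $\tau\in\mathcal T$. So $G_k$ is well defined and continuous on $H_k^\circ$. It is the fine-scale polyspectrum of the grammar.

### 3.2 Measuring the Polyspectrum

Take a smooth $w$ that is positive on $W$ and zero elsewhere, and a continuous $g$ with compact support in $H_k^\circ$. Put

$$T_n=b^{n(k-1)}\int_{H_k}g(\omega)\prod_{i=1}^k\widehat{w\mu}(\rho^{-n}\omega_i)\,d\omega .$$

When $g$ is a product, $T_n$ multiplies the outputs of $k$ band-pass filters and pools the result over positions. No correspondences are computed.

**Lemma 1.** If $k\ge2$ and $D\le D_k$, then almost surely

$$\frac1J\sum_{j=1}^J T_{j!}\ \longrightarrow\ \Big(\int w^k\,d\mu\Big)\int_{H_k}g\,G_k .$$

**Proof:**

*Step 1. Decomposition.* Write $w(y)=\int\tilde w(\sigma)e^{\mathrm i\sigma\cdot y}d\sigma$. Then $T_n=\int\prod_i\tilde w(\sigma_i)\,T_n(\sigma)\,d\sigma$, where

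$$T_n(\sigma)=b^{n(k-1)}\int g(\omega)\prod_i\hat\mu\big(\rho^{-n}(\omega_i+\epsilon_i)\big)\,d\omega,\qquad\epsilon=\rho^n\sigma .$$

Choose $\epsilon_0>0$ so that all nonempty proper subset sums of $\omega+\epsilon$ have length at least $c$ whenever $\omega\in\operatorname{supp}g$ and $|\epsilon|\le\epsilon_0$. Since $\tilde w$ decays faster than any power, the region $|\epsilon|>\epsilon_0$ contributes a deterministic $o(1)$. We discard it.

Sorting the $k$-tuples of rays by their longest common prefix $v$ gives

$$T_n(\sigma)=\sum_v b^{-|v|}e^{\mathrm i(\sigma_1+\dots+\sigma_k)\cdot x_v}\,Y_v .\tag{6}$$

The $Y_v$ of level $l$ are independent of one another and of $\mathcal F_l$. With $r=n-l$, each has the law of

$$Y(r)=b^{r(k-1)}\int g(\omega)\,\mathbb E_{\rm rays}\Big[1_{\tau\in\mathcal T}\,e^{\mathrm i\rho^{-r}\sum(\omega_i+\epsilon_i)\cdot X_i}\Big]d\omega .$$

For $r\le0$ we have $|Y(r)|\le Cb^{r}$. For $r\ge0$, (3) gives $|\mathbb EY(r)|\le Cb^{rk}\exp(-c\rho^{-2r})$. In particular $|\mathbb EY(r)|\le Cb^{-|r|}$ for all $r$.

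*Step 2. Second moment.* We show that for $r\ge0$,

$$\mathbb E|Y(r)|^2\le Cb^{-r}\Sigma_r^{\,k-1},\qquad\Sigma_r=1+\lambda+\dots+\lambda^r.\tag{7}$$

The right side is bounded because $\lambda^{k-1}\le b$.

Apply (3) to $2k$ rays. One half has frequencies $\omega_i+\epsilon_i$ and the other has frequencies $-\omega'_i-\epsilon_i$, all multiplied by $\rho^{-r}$. Write $\tilde\omega_B$ for the block sums before this multiplication. Only genealogies whose two halves both lie in $\mathcal T$ occur.

List the split times $t_1\le\dots\le t_{2k-1}$, with $l$ appearing $|\pi_{l+1}|-|\pi_l|$ times. A list comes from at most $C$ genealogies. Each has probability at most $\prod_i b^{-t_i}$: if the rays are drawn in turn, each new one must follow a specified earlier one until its split time.

Let $s$ be the first $l$ for which $\pi_{l+1}$ has a block contained in one half. That block is a proper subset of its half, so $|\tilde\omega_B|\ge c$. Every block of $\pi_s$ meets both halves. Thus $|\pi_s|\le k$, and at most $k-1$ split times are less than $s$.

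Choose blocks $B_i\in\pi_{t_i+1}$ so that, for each $l$, the constant function and the indicators of those $B_i$ with $t_i<l$ form a basis of the functions constant on the blocks of $\pi_l$. The expansion of the indicator of the first half must involve some $B_{i^*}$ with $t_{i^*}\ge s$. Hence the $2k-2$ sums $\tilde\omega_{B_i}$, $i\ne i^*$, are affine coordinates on $H_k\times H_k$. Their Jacobian comes from a finite list. (Block sums are used as coordinates in a similar way in (Bárány and Rams, 2024).)

Use half of the exponent $q_\tau$ for the block that defines $s$, and the other half to integrate in these coordinates. The genealogy then contributes at most

$$C\exp(-c\rho^{2(s-r)})\;b^{-t_{i^*}}\prod_{i\ne i^*}b^{r-t_i}\min\big(1,\rho^{2(r-t_i)}\big).$$

At least $k-1$ factors of the product have $t_i\ge s$, and each of these sums to at most $2b^{r-s}$. Each of the other $k-1$ factors sums over $t_i\ge0$ to at most $2\Sigma_r$. The factor $b^{-t_{i^*}}$ sums to at most $2b^{-s}$. Therefore

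$$\mathbb E|Y(r)|^2\le Cb^{-r}\Sigma_r^{\,k-1}\sum_{s\ge0}b^{k(r-s)}\exp(-c\rho^{2(s-r)}).$$

The last sum is bounded in $r$, which proves (7).

*Step 3. The limit.* First replace each $Y_v$ in (6) by its mean. This gives $\sum_{r\le n}\hat\mu_{n-r}(\sigma_1+\dots+\sigma_k)\,\mathbb EY(r)$. By dominated convergence, its integral against $\prod\tilde w(\sigma_i)$ tends almost surely to the limit stated in the lemma.

Let $N_n$ be the remaining, centred part, also integrated in $\sigma$. By (7) and independence, level $l$ contributes at most $Cb^{-l/2}$ in $L^2$. So $\|N_n\|_2\le C$. We also have, for even $n$ and $l\ge n$,

$$\big|\mathbb E[N_n\mid\mathcal F_{n/2}]\big|\le Cb^{nk}e^{-c\rho^{-n}},\qquad\big\|N_n-\mathbb E[N_n\mid\mathcal F_l]\big\|_2\le C\big(b^{nk}\rho^{l-n}+b^{n-l}\big).$$

For the first bound, terms with $|v|\ge n/2$ have conditional mean zero. In the other terms the rays have already split, so the next jitters supply the factor $e^{-c\rho^{-n}}$. For the second bound, replace $\mu$ by $\mu_l$ in $T_n(\sigma)$, and drop the levels beyond $l$ from the mean part.

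Hence $N_{j!}$ differs by errors summable in $L^2$ from

$$\mathbb E[N_{j!}\mid\mathcal F_{(j+1)!/2}]-\mathbb E[N_{j!}\mid\mathcal F_{j!/2}]\qquad(j\ge2).$$

These are martingale differences bounded in $L^2$, so their averages tend to zero almost surely. QED.

### 3.3 Separating the Parse Trees

The polyspectrum adds up all levels and all genealogies, so a change in one term might be offset by changes in others. The Gaussian jitter rules this out.

We use Hardy's theorem in the following form. If a function $F$ on $\mathbb R$ satisfies $|F(x)|\le Ce^{-x^2/(4\alpha)}$ and $|\hat F(z)|\le Ce^{-\alpha'z^2}$ with $\alpha'>\alpha>0$, then $F=0$.

**Lemma 2.** If two libraries have the same $G_k$, then $M_\tau=M'_\tau$ on $H_k$ for every $\tau\in\mathcal T$.

**Proof:** By (4), the quadratic forms $\rho^{2t}q_\tau$, for $(t,\tau)\in\mathbb Z\times\mathcal T$, are distinct on $H_k$. To see this, take $\omega_i=-\omega_j\ne0$ and all other frequencies zero. So for almost every $\omega\in H_k^\circ$ the numbers $Q_{t,\tau}=\rho^{2t}q_\tau(\omega)$ are all distinct. Fix such an $\omega$.

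These numbers have a countable closure in $(0,\infty)$. Indeed $c\le q_\tau(\omega)\le C$, and limit points arise only by letting some $t_{ij}$ in (4) become infinite.

For real $z\ne0$, the hypothesis says that

$$\sum_{t,\tau}b^{-t(k-1)}\Pr(\tau)\,e^{-Q_{t,\tau}z^2}\,(M_\tau-M'_\tau)(\rho^tz\omega)=0.\tag{8}$$

Take $\beta>0$ whose distance from all the $Q_{t,\tau}$ is at least some $\delta>0$. Let $R_\beta(z)$ be the part of (8) with $Q_{t,\tau}<\beta$.

In this part $t$ is bounded below, so the weights are summable. Each factor $M_\tau-M'_\tau$ is, as a function of $z$, the transform of a signed measure of variation at most 2 on one fixed bounded interval. Thus $e^{-z^2}R_\beta(z)$ is the transform of a function bounded by $Ce^{-x^2/(4(\beta+1))}$.

But $R_\beta$ is also minus the remainder of (8), so $|R_\beta(z)|\le Ce^{-(\beta+\delta)z^2}$. Hardy's theorem gives $R_\beta=0$.

Now let $\beta$ approach $Q_{0,\tau}$ from both sides, subtract, and set $z=1$. This isolates one term and gives $M_\tau(\omega)=M'_\tau(\omega)$. Continuity extends the identity to $H_k$. QED.

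**Theorem 1.**

(a) Suppose $D\le D_b$. For every window $W$ there is a measurable function of $\mu|_W$ which, for every library $\Lambda$, equals $\Lambda$ almost surely on the event $\mu(W)>0$.

(b) If two libraries agree at order 2 but not at order $k$, and $D\le D_k$, then they are distinguishable.

**Proof:** Lemma 1, applied to a countable dense family of $g$'s, recovers $G_k$ whenever $\mu(W)>0$. It remains to see what $G_k$ determines. Put $\Phi(\omega)=\prod_{l\ge0}m_1(\rho^l\omega)$. The genealogy in which all $k$ rays part at the root has

$$M_\tau(\omega)=m_k(\omega)\prod_i\Phi(\rho\omega_i).\tag{9}$$

(a) Suppose $G_b=G'_b$. Near the origin let $\psi=\log(\Phi/\Phi')$, so that $\log(m_1/m'_1)=\psi(\omega)-\psi(\rho\omega)$. Since models are centred,

$$m_b\Big(\tfrac{b-1}{b}\omega,-\tfrac1b\omega,\dots,-\tfrac1b\omega\Big)=m_1(\omega),$$

and the argument lies in $H_b$. Lemma 2 and (9) give

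$$\psi(\omega)-\psi(\rho\omega)+\psi\big(\tfrac{b-1}{b}\rho\omega\big)+(b-1)\psi\big(-\tfrac1b\rho\omega\big)=0 .$$

In this equation the Taylor term of $\psi$ of degree $p\ge1$ is multiplied by

$$1-\rho^p+(\rho/b)^p\big[(b-1)^p+(-1)^p(b-1)\big]>0 .$$

Hence $\psi=0$. By (9) and analyticity, $m_b=m'_b$ on $H_b$, and centring gives $\Lambda=\Lambda'$. The map from $\Lambda$ to the sequence of integrals $\int gG_b$ is therefore injective. It is Borel, so it has a Borel inverse by the Lusin–Souslin theorem.

(b) Here $\Phi=\Phi'$. If $G_k=G'_k$, then (9) gives $m_k=m'_k$ on $H_k$. Next consider the genealogy in which ray $k$ leaves at the root and all the others part one level later. It has

$$M_\tau(\omega)=m_2(-\omega_k,\omega_k)\,\Phi(\rho\omega_k)\,m_{k-1}(\rho\omega_1,\dots,\rho\omega_{k-1})\prod_{i<k}\Phi(\rho^2\omega_i).$$

The variables $\omega_1,\dots,\omega_{k-1}$ are free on $H_k$, so $m_{k-1}=m'_{k-1}$. The libraries would thus agree at order $k$. Hence $G_k\ne G'_k$. QED.

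## 4 WHAT RELABELLING HIDES

Throughout this section $D>2$, so $\lambda>1$.

### 4.1 Dot Counts and Gray Levels

**Lemma 3.** Let $s\in\{0,1,2\}$. Let $g$ map $\mathbb R^2$ into a Hilbert space, with $|g(y)|\le e^{-|y|}$ and with vanishing moments of all degrees less than $s$. Then for each $p<\infty$, uniformly in $g$, $z$ and $n$,

$$X=\lambda^{-n}\sum_{|v|=n}g(\rho^{-n}x_v-z)\qquad\text{satisfies}\qquad\|X\|_p\le C_p\sum_{j=0}^n\rho^{s(n-j)}\lambda^{-j/2}.$$

**Proof:** Let $h_l$ be the density of a uniformly chosen dot of level $l\ge1$. It is a Gaussian of variance between $1$ and $1/(1-\rho^2)$, convolved with a law of uniformly bounded support. So it and its derivatives of any fixed order are at most $Ce^{-|y|}$.

The conditional mean $X^j=\mathbb E[X\mid\mathcal F_j]$ has the same form as $X$, at level $j$ and with centre $\rho^{n-j}z$. For $j<n$ its kernel is

$$g_j(y)=\int g(y')\,h_{n-j}(\rho^{n-j}y'-y)\,dy'.$$

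Taylor's formula gives $|g_j(y)|\le C\rho^{s(n-j)}e^{-|y|}$. In particular $|X^0|\le C\rho^{sn}$.

Let $B_p$ be the supremum of $\|X\|_p$ over $n$ and $z$ for the kernel $e^{-|y|}$. We have just seen that $B_1<\infty$. Given $\mathcal F_j$, the increment $X^{j+1}-X^j$ is a sum of independent centred vectors, one for each dot of level $j$. Symmetrization and the Kahane–Khintchine inequality give

$$\|X^{j+1}-X^j\|_{2p}\le C_p\,\rho^{s(n-j)}\lambda^{-j/2}B_p^{1/2}.\tag{10}$$

With $s=0$, this shows that $B_p<\infty$ implies $B_{2p}<\infty$. Summing (10) over $j$ finishes the proof. QED.

Let $h$ be the density of $\mathbb E\mu$. It obeys the same bounds as $h_l$, and it has mean zero. The density of $\mathbb E[\mu\mid\mathcal F_n]$ is

$$f_n(x)=\lambda^{-n}\sum_{|v|=n}h\big(\rho^{-n}(x-x_v)\big).$$

By (10), both $f_{n+1}-f_n$ and $\rho^n\nabla(f_{n+1}-f_n)$ have $L^p$ norm at most $C_p\lambda^{-n/2}$ at each point. Apply Morrey's inequality on squares of side $\rho^n$. The supremum of $|f_{n+1}-f_n|$ on a bounded set then has $L^p$ norm at most $C_p\rho^{-2n/p}\lambda^{-n/2}$, which is summable for large $p$. So $f_n$ converges locally uniformly to a continuous density $f$ of $\mu$. This is a planar counterpart of the continuity result of (Bárány and Rams, 2024).

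To see that $\Pr(\mathcal A)>0$, choose a disc $B$ on which $f>0$ with positive probability. The picture is a sum of $b^n$ independent rescaled copies of itself, placed at the dots of level $n$. Those dots have an everywhere positive joint density. Since $\lambda>1$, for large $n$ there are enough translates of $\rho^nB$ to cover the closure of $W$.

### 4.2 One Crowded Neighbourhood

Fix the dots of level $n$, called *parents*, and rescale their positions to $z_v=\rho^{-n}x_v$.

For a symmetric function $e$ of several points, let $e^z$ be its translate by $z$ in all arguments. Let $\partial_1e,\partial_2e$ be the derivatives of $e^z$ at $z=0$, and let $\mathrm{mar}_je$ be its marginal on $j$ points. Let $\nu$ be the centred Gaussian density of variance $3/4$ in each coordinate, and put

$$|e|^2=\int\frac{e(y)^2}{\prod_i\nu(y_i)}\,dy .$$

Taking marginals does not increase this norm.

Let $\gamma,\gamma'$ be the densities of $(u_i+\xi_i)_{i\le b}$ under two libraries. Suppose the families $Y_v$ of children are independent, and that the density $\gamma_v$ of $Y_v$ is a mixture of $\gamma^{z_v}$ and $\gamma'^{z_v}$. A perturbation $e=(e_v)$ of these densities has the score

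$$S(e)=\sum_ve_v(Y_v)/\gamma_v(Y_v).$$

**Lemma 4.** Consider $N\ge1$ parents with $|z_v|\le3$, and let $\eta$ be their unlabelled children. Let $1\le k<b$. Suppose each $e_v$ is symmetric, with $|e_v|\le L$ and $\mathrm{mar}_{k-1}e_v=0$. Then

$$\big\|\mathbb E[S(e)\mid\eta]\big\|_2^2\le C\Big(N^{-k}\Big|\sum_v\mathrm{mar}_ke_v\Big|^2+L^2N^{1-k}\Big).$$

**Proof:** There is a constant $\epsilon>0$ with $\gamma_v\ge\epsilon\nu^{\otimes b}$. So we may toss independent coins $I_v$ of mean $\epsilon$, draw $Y_v$ from $\nu^{\otimes b}$ if $I_v=1$, and draw it from the remainder otherwise. Put $J=\sum_vI_v$ and $\bar e=\epsilon^{-1}\sum_vI_ve_v$.

Let $U$ be the average of $\bar e/\nu^{\otimes b}$ over all $b$-element subsets of the $bJ$ dots drawn from $\nu$, with $U=0$ if $J=0$. For a bounded function $F$ of $\eta$,

$$\mathbb E[FS(e)]=\epsilon^{-1}\sum_v\mathbb E\Big[F\,I_v\frac{e_v}{\nu^{\otimes b}}(Y_v)\Big]=\mathbb E[FU].$$

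In the first equality, both sides integrate the children of $v$ against $e_v$. The second holds because the $bJ$ dots are exchangeable given the coins. It therefore suffices to bound $\mathbb EU^2$.

We use the variance calculation of (Hoeffding, 1948). Given the coins, two subsets sharing $j$ dots contribute $|\mathrm{mar}_j\bar e|^2$, which is zero for $j<k$. Two random subsets share at least $j$ dots with probability at most $CJ^{-j}$. Thus, for $J\ge1$,

$$\mathbb E[U^2\mid I]\le C\big(J^{-k}|\mathrm{mar}_k\bar e|^2+J^{-k-1}(LJ)^2\big).$$

Independence of the coins gives $\mathbb E|\mathrm{mar}_k\bar e|^2\le|\sum_v\mathrm{mar}_ke_v|^2+NL^2/\epsilon$. This proves the bound on the event $J\ge\epsilon N/2$. The complementary event contributes at most $CL^2N^2e^{-cN}$. QED.

### 4.3 Differences That Cancel under Translation

Let $\mathcal S$ be the class of smooth symmetric functions all of whose derivatives are $O(e^{-\alpha|y|^2})$ for every $\alpha<1/2$. Put $\Delta=\gamma'-\gamma$ and $\Delta_k=\mathrm{mar}_k\Delta$. These lie in $\mathcal S$.

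We need to extend a symmetric function $\beta$ of $j$ points to more points. With $\varphi$ the standard Gaussian density, its Hoeffding expansion is

$$\beta(y)=\sum_{I\subseteq\{1,\dots,j\}}\beta_{|I|}(y_I)\prod_{i\notin I}\varphi(y_i),$$

where each $\beta_l$ integrates to zero in each of its arguments. Use the same formula on the larger set of points, summing over $|I|\le j$, and call the result $\mathrm{ext}\,\beta$. This linear map preserves $\mathcal S$, is bounded in our norm, and satisfies $\mathrm{mar}_j\,\mathrm{ext}\,\beta=\beta$.

Say that a pair of libraries has *property $(k,s)$* if

$$\Delta_k=\sum_{|\alpha|=s}\partial^\alpha\zeta_\alpha\qquad\text{with }\zeta_\alpha\in\mathcal S\text{ and }\mathrm{mar}_{k-1}\zeta_\alpha=0.\tag{11}$$

Marginals commute with $\partial_1$ and $\partial_2$, so this implies $\Delta_{k-1}=0$.

**Lemma 5.** Two libraries that agree at order $k$ have property $(k,1)$.

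**Proof:** Agreement says that $\Delta_{k-1}=0$ and $\int\Delta_k^z\,dz=0$. Use as coordinates the centroid $(c_1,c_2)$ of the points and their positions relative to it. Then $\partial_a=-\partial/\partial c_a$. If a function in $\mathcal S$ integrates to zero along every line in the direction $c_a$, its primitive in that direction is also in $\mathcal S$.

Let $\chi(c_1)$ be the probability density proportional to $e^{-kc_1^2/2}$, and put $\Theta=\chi(c_1)\int\Delta_k\,dc_1$. Then $\Delta_k-\Theta$ integrates to zero in $c_1$, and $\Theta$ integrates to zero in $c_2$. Hence $\Delta_k=\partial_1\zeta_1+\partial_2\zeta_2$ with $\zeta_a\in\mathcal S$.

It remains to remove the marginals $\bar\zeta_a=\mathrm{mar}_{k-1}\zeta_a$. They satisfy $\partial_1\bar\zeta_1+\partial_2\bar\zeta_2=0$. In centroid coordinates for $k-1$ points, $\int\bar\zeta_1\,dc_2$ is therefore independent of $c_1$, and so vanishes by decay. Thus $\bar\zeta_1=\partial_2\beta$ and $\bar\zeta_2=-\partial_1\beta$ for some $\beta\in\mathcal S$. Replace $\zeta_1$ by $\zeta_1-\partial_2\,\mathrm{ext}\,\beta$ and $\zeta_2$ by $\zeta_2+\partial_1\,\mathrm{ext}\,\beta$. QED.

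### 4.4 Exchanging the Library

**Theorem 2.** Let $2\le k<b$. Suppose two libraries have property $(k,s)$, where either $s=2$, or $s=1$ and $k\ge3$. If $D>D_{k+1}$, they are indistinguishable.

**Proof:** The event $\mathcal A$ is the increasing union, as $\delta\downarrow0$, of the events $\mathcal A_\delta$ that $f>\delta$ within distance $3\delta$ of $W$. Fix $\delta$. Take a smooth $w:\mathbb R^2\to[0,1]$ that is 1 within distance $\delta$ of $W$ and 0 beyond distance $2\delta$. Let $\theta>1$ be a constant, to be chosen in Step 3.

*Step 1. Regular levels.* At level $n$ put

$$w_v=w(x_v),\qquad a(z)=w(\rho^nz)\sum_vh(z-z_v).$$

Let $\mathcal Q_n$ be the set of closed unit lattice squares that meet the support of $w(\rho^n\,\cdot)$. There are at most $C\rho^{-2n}$ of them. Write $N_Q$ for the number of parents in $Q$, and $|\cdot|_Q$ for our norm with the origin moved to the centre of $Q$.

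Call $\eta_n$ *regular* if every $Q\in\mathcal Q_n$ satisfies

$$N_Q\ge\theta^{-n}\lambda^n,\tag{12}$$

$$\int_Q|\nabla^ja|\le\theta^n\lambda^n\big(\rho^{jn}+\lambda^{-n/2}\big)\qquad(j=0,1,2),\tag{13}$$

$$\Big|\sum_{z_v\in Q}w_v\Delta_k^{z_v}-\int_Qa(z)\Delta_k^z\,dz\Big|_Q\le\theta^n\lambda^n\big(\rho^{2n}+\lambda^{-n/2}\big).\tag{14}$$

Almost surely on $\mathcal A_\delta$, all sufficiently deep levels are regular. This follows from Lemma 3 with large $p$, Markov's inequality and the Borel–Cantelli lemma, applied to the following kernels.

- For (13), use Leibniz's rule. The kernel $\nabla^ih$ has vanishing moments of degree less than $i$, and each derivative of the cutoff gives a factor $\rho^n$.
- For (14), put $g(z)=1_Q(z)w(\rho^nz)\Delta_k^z$. The kernel is $g(y)-\int g(z)h(z-y)\,dz$. Its moments of degree 0 and 1 vanish, because $h$ has mass one and mean zero.
- For (12), the same argument with $g=1_Q$ shows that $\lambda^{-n}N_Q-\int_Qf_n(\rho^nz)\,dz\to0$ uniformly in $Q$. Now use $f_n\to f$.

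*Step 2. Cancelling across boundaries.* Fix a regular $\eta_n$. Give the children of $v$ the density $\gamma^{z_v}+t\,w_v\Delta^{z_v}$, for $0\le t\le1$, and let $P_t$ be the resulting law of $\eta_{n+1}$. With $e_v=w_v\Delta^{z_v}$, differentiation in $t$ gives

$$\|P_1-P_0\|_{TV}\le\sup_t\big\|\mathbb E_t[S(e)\mid\eta_{n+1}]\big\|_2.\tag{15}$$

We split $e$ into local pieces whose $k$-point marginals nearly cancel. By (11) and integration by parts,

$$\int_Qa\,\Delta_k^z\,dz=(-1)^s\sum_{|\alpha|=s}\int_Q(\partial^\alpha a)\,\zeta_\alpha^z\,dz+\sum_{Q'}\Xi_{QQ'}.\tag{16}$$

Here $\partial^\alpha a$ is an ordinary derivative, $Q'$ runs over the four neighbours of $Q$, and $\Xi_{QQ'}$ is the boundary integral over their common side. We have $\Xi_{Q'Q}=-\Xi_{QQ'}$ and $\mathrm{mar}_{k-1}\Xi_{QQ'}=0$. The term vanishes unless both squares are in $\mathcal Q_n$. By the trace inequality and (13),

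$$|\Xi_{QQ'}|_Q\le C\int_{\partial Q}(|a|+|\nabla a|)\le C\theta^n\lambda^n.$$

Extend $\Xi_{QQ'}$ to $b$ points, taking the midpoint of the common side as origin. Let $e^{QQ'}$ be the perturbation that assigns $\mathrm{ext}\,\Xi_{QQ'}/(N_Q+N_{Q'})$ to each parent in $Q\cup Q'$. Then $e^{Q'Q}=-e^{QQ'}$, so

$$e=\sum_{Q\in\mathcal Q_n}e^Q,\qquad e^Q_v=1_{z_v\in Q}\,e_v-\sum_{Q'}e^{QQ'}_v .$$

The piece $e^Q$ involves only the parents in $Q$ and its four neighbours. By (12)–(14) and (16),

$$\mathrm{mar}_{k-1}e_v^Q=0,\qquad|e^Q_v|_Q\le C\theta^{2n},\qquad\Big|\sum_v\mathrm{mar}_ke^Q_v\Big|_Q\le C\theta^n\lambda^n\big(\rho^{sn}+\lambda^{-n/2}\big).$$

*Step 3. The cost of one level.* Divide the squares into nine classes by their coordinates modulo 3. Within a class, the pieces involve disjoint groups of parents.

Revealing the unlabelled children of each group separately can only increase the $L^2$ norm of the conditional score. The conditional scores of the groups are then independent and centred, so their squared norms add. Lemma 4, followed by the triangle inequality over the classes, gives

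$$\begin{aligned}\big\|\mathbb E_t[S(e)\mid\eta_{n+1}]\big\|_2^2&\le C\theta^{(k+3)n}\rho^{-2n}\big(\lambda^{(2-k)n}\rho^{2sn}+\lambda^{(1-k)n}\big)\\&=C\theta^{(k+3)n}\Big[\big(\lambda^{2-k}\rho^{2s-2}\big)^n+\big(b/\lambda^k\big)^n\Big].\end{aligned}$$

The first base is less than 1 by the assumption on $(k,s)$. The second is less than 1 because $D>D_{k+1}$. Choose $\theta$ close enough to 1. Then (15) is at most $Ce^{-cn}$ for every regular $\eta_n$.

*Step 4. All levels together.* Let $R$ bound the length of every offset in both libraries. Let $W_n$ be the neighbourhood of $W$ of radius $\sum_{j\ge n}\rho^j(R+j)$. Take $n_0$ large enough that $w=1$ on $W_{n_0}$.

Let the Markov chain $(\eta_n)$ use $\Lambda$ throughout. Let $(\tilde\eta_n)$ use $\Lambda$ up to level $n_0$ and $\Lambda'$ afterwards. Couple them identically up to level $n_0$. At each later step, couple the next configurations so that their restrictions to $W_{n+1}$ agree with maximal probability.

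Suppose that $\eta_n=\tilde\eta_n$ on $W_n$ and that $\eta_n$ is regular. The next configuration of the first chain has law $P_0$. Under $P_1$ and in the second chain, the parents in $W_n$ are the same and all use $\Lambda'$. Other parents can reach $W_{n+1}$ only through the event in (2). So the coupling fails at this step with probability at most

$$\epsilon_n=Ce^{-cn}+2b^{n+1}e^{-n^2/2}.$$

For any measurable set $E$ of observations it follows that

$$\Pr(O\in E,\ \mathcal A_\delta)\le\Pr(\tilde O\in E)+\sum_{n\ge n_0}\epsilon_n+\Pr(\mathcal A_\delta,\ \eta_n\text{ is irregular for some }n\ge n_0).$$

Suppose $E$ is null under $\Lambda'$. The second chain departs from the $\Lambda'$ grammar at only finitely many instances, and $\gamma,\gamma'$ are everywhere positive. So $\Pr(\tilde O\in E)=0$. The other two terms tend to zero as $n_0\to\infty$.

Letting $\delta\downarrow0$ gives $\Pr(O\in E,\ \mathcal A)=0$ under $\Lambda$. Since $\mathcal A$ is determined by $O$, this is absolute continuity of the conditioned laws in one direction. Interchanging the libraries gives the other. QED.

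## 5 THE CRITICAL DIMENSIONS

**Theorem 3.** Let $b\ge3$.

(a) Let two distinct libraries have the same two-part law, and let $k$ be the least order at which they do not agree. They are distinguishable if $D\le D_k$ and indistinguishable if $D>D_k$.

(b) For each $3\le k\le b$ there are two finite libraries, with no model in common, that are distinguishable if $D\le D_k$ and indistinguishable if $D>D_k$.

(c) All libraries can be learned from one window, in the sense of Theorem 1(a), if and only if $D\le2+2/(b-2)$.

**Notes.** (1) Each critical dimension belongs to the side on which learning succeeds. (2) For $b=2$, Theorem 1(a) applies at every $D$. (3) For $D>4$, any two libraries with the same two-part law are indistinguishable.

**Proof:** (a) The libraries agree at order 2, so $3\le k\le b$, and Theorem 1(b) gives the first claim. If $k=3$, then $\Delta_2=0$, so property $(2,2)$ holds trivially. If $k\ge4$, Lemma 5 gives property $(k-1,1)$. In both cases Theorem 2 gives the second claim.

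(b) Let $s_i$ be the first coordinate of $\omega_i$, and let $\bar s=b^{-1}\sum_{i\le b}s_i$. With $I$ ranging over subsets of $\{1,\dots,b\}$, put

$$\Pi(s)=\prod_{|I|=b-k+2}\ \sum_{i,j\in I}\big(1-\cos(s_i-s_j)\big)\ \times\prod_{|I|=b-k+1}\ \sum_{i\in I}\big(1-\cos(s_i-\bar s)\big).$$

This trigonometric polynomial is real, even and symmetric. It is unchanged by a common shift of the $s_i$, and it vanishes at 0. So it is the transform of a symmetric signed measure of total mass zero, carried by finitely many centred models.

Take $s_1,\dots,s_k$ small, distinct and nonzero with sum zero, and let the other $s_i$ be zero. Every factor is then positive, so $\Pi\ne0$. Let $\Lambda'$ and $\Lambda$ be the normalized positive and negative parts of the signed measure. They have no model in common, and $m_k\ne m'_k$ on $H_k$.

Next set $s_k=\dots=s_b=0$. The set $I=\{k,\dots,b\}$ contributes a multiple of $1-\cos\bar s$. The product of the other factors is symmetric in $s_1,\dots,s_{k-1}$. It vanishes if any of these is zero, because $b-k+2$ of the variables then coincide. Taking inverse transforms, we find $\zeta\in\mathcal S$ with $\mathrm{mar}_{k-2}\zeta=0$ and

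$$\Delta_{k-1}=\zeta^{(1/b,0)}-2\zeta+\zeta^{(-1/b,0)}=\partial_1^2\int_{-1/b}^{1/b}\big(\tfrac1b-|t|\big)\,\zeta^{(t,0)}\,dt .$$

Thus the libraries agree at order $k-1$ and have property $(k-1,2)$. Theorems 1(b) and 2 apply.

(c) Combine Theorem 1(a) with part (b) for $k=b$. QED.

### 5.1 Example: Handedness

Place five dots on a circle about the origin, at angles $0^\circ,10^\circ,120^\circ,190^\circ,240^\circ$. This model is centred, since it consists of an equilateral triangle and an antipodal pair. Let $\Lambda$ rotate it through a uniformly random angle, and let $\Lambda'$ do the same to its mirror image.

The signed angle between a random ordered pair of parts has a symmetric law. So the two libraries have the same two-part law.

They differ at order 3. Only one pair of parts is $10^\circ$ apart, so a rotated mirror image of the triangle $(0^\circ,10^\circ,120^\circ)$ would require a part at $250^\circ$, and there is none.

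By Theorem 3(a), the handedness of this grammar can be read with certainty from a window exactly when $D\le4$, that is, when $\rho\le5^{-1/4}$.

## 6 DISCUSSION

Recursive clusters of dots have long been used as models of spatial structure (Soneira and Peebles, 1978). For randomly perturbed self-similar and self-affine measures, the familiar transition occurs when the similarity dimension, or its self-affine analogue, passes the dimension of the space. It governs absolute continuity (Jordan et al., 2007) and, on the line, interior points and Hölder densities (Dekking et al., 2024; Bárány and Rams, 2024). The thresholds found here lie beyond that transition, and they concern the law of the whole random picture. We know of no earlier identification thresholds for such measures. Estimation from one realization of a multiplicative cascade, in which the branches do not overlap, is studied in (Ossiander and Waymire, 2000).

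The dichotomy of Theorem 3 is of the kind found for product measures in (Kakutani, 1948). The principle that the first differing moment sets the difficulty of a problem is familiar from multi-reference alignment (Bandeira et al., 2020). Here the grammar itself supplies both the number of samples and the noise, and $D$ decides which grows faster. The closest precedent we know for Lemma 4 is Theorem 1.6 of (Han and Niles-Weed, 2024), which bounds the effect of changing one of $N$ shuffled independent observations. Lemma 4 treats dependent clusters whose lower marginals are held fixed.

Note (3) to Theorem 3 recalls the conjecture, going back to (Julesz, 1962), that textures with equal second-order statistics cannot be told apart at a glance. That conjecture concerns human observers and has counterexamples (Diaconis and Freedman, 1981). For the present grammars with $D>4$, an ideal observer of a covered window cannot separate equal two-part laws with certainty. The example of Section 5.1 shows that the number 4 cannot be lowered.

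Several questions remain open. Our negative results do not cover the rim of the picture, where the dots are sparse and may reveal more. We have not classified all pairs of libraries with different two-part laws when $D>D_b$. Theorem 1 gives exact recovery in the limit, but no rate at finite resolution. Finally, both halves of the proof use Gaussian jitter, and we do not know how far the critical dimensions depend on it.
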